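# The exact logarithmic rate of kernel EM for a normal location with a compactly supported background

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal observed in a noisy background can be fitted by an EM algorithm that models the signal parametrically and re-estimates the background by a weighted kernel density estimator. Barua and Basu (2025) accelerate this algorithm by FFT. They state consistency and root-$n$ normality for kernel weights that are assumed to recover the background. We study the weights that their algorithm actually computes from its random-split start. The signal is normal with unit variance, the background is Lipschitz with compact support, and the number $t$ of iterations tends to infinity no faster than a small power of $n$.

The location estimate is then consistent at every contamination level below one, but the root-$n$ rate fails. Suppose that the signal has weight $\pi^*>1/2$ and that the background lies at least two standard deviations to one side. Then the fitted weight tends to some $\pi_\infty\in(0,1/2]$, and the absolute location error is asymptotic to
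$$\frac{\log(\pi^*/\pi_\infty)}{\sqrt{2\log t}}.$$
Both parameters can be estimated at the root-$n$ rate in this model. The proofs use a dilogarithmic Lyapunov function and a single-crossing property of the iterates.

## 1 Introduction

Contamination mixtures describe a population of interest together with a remainder that one does not wish to model (Huber 1964; Patra and Sen 2016). A common way to fit them is to insert a kernel density estimator (KDE) into the EM algorithm. Each observation enters the KDE with its current posterior probability of belonging to the background. Versions of this idea appear in Robin et al. (2007), Song, Nicolae and Song (2010) and You et al. (2024); Al Mohamad (2016) reviews the earlier ones. Barua and Basu (2025) use it for robust location estimation, with linear binning and the FFT making each iteration nearly linear in $n$.

The available theory says little about the error of the iterates. You et al. (2024) show that there exist kernel weights for which the plug-in likelihood is consistent. Barua and Basu assume weights under which the KDE converges to the true background. Shen, Levine and Shang (2018) prove descent and convergence at a fixed bandwidth for a modified algorithm with a known parametric component. We know of no consistency theorem or rate for the location computed by the unmodified algorithm.

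A separate literature studies slow convergence of EM. In over-specified normal mixtures, the population error after $t$ steps can be of order $t^{-1/2}$ or $t^{-1/6}$ (Dwivedi et al. 2020a, 2020b). Maximum likelihood is itself slow in those models. The convergence found here is slower than every power of $t$, and it occurs in a model that admits root-$n$ estimation.

We analyse Algorithm 1 of Barua and Basu for a unit-variance normal component and a Lipschitz background of unknown compact support. For runs of at most $n^\gamma$ iterations, with an explicit small $\gamma>0$, we establish the following.

1. The location is consistent as the number of iterations grows, while the fitted weight stays below $1/2+o(1)$.
2. For a dominant component with one-sided outliers beyond two standard deviations, the error has exact order $(\log t)^{-1/2}$. We identify the constant, which does not depend on the kernel, bandwidth or grid.
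3. In the same case, the algorithm's own stopping rule gives an inconsistent estimate for every fixed tolerance.

Some ingredients are classical. The descent inequality of Lemma 1 is that of Dempster, Laird and Rubin (1977), and its telescoping bound is in the style of Csiszár and Tusnády (1984). The scale $(\log n)^{-1/2}$ is familiar when a normal location must be read from extreme quantiles (Carpentier et al. 2021; Luo and Gao 2024). The new steps show that the fitted component cannot vanish, that the iteration never enters its geometrically convergent regime under one-sided contamination, and that the bound imposed by the tails is attained.

## 2 Estimating a single normal component

We observe i.i.d. data $Y_1,\dots,Y_n$ with density
$$f(y)=\pi^*\phi(y-\theta^*)+(1-\pi^*)f_1(y),\qquad 0<\pi^*<1,\tag{1}$$
where $\phi$ and $\Phi$ denote the standard normal density and distribution function. As in Barua and Basu (2025), the location is fitted over a compact set $\mathcal C$.

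**Assumption 1 (Model).** The density $f_1$ is Lipschitz and has compact support. The set $\mathcal C$ is a compact interval containing $[\theta^*-2,\theta^*+2]$.

### 2.1 Estimation algorithm

**Binned kernel.** Put $\mathbb K_h=h^{-1}\mathbb K(\cdot/h)$. Let $(v_j)$ be a grid of spacing $\Delta_n$, with linear interpolation weights $H_j(y)=(1-|y-v_j|/\Delta_n)_+$. Binning, convolution and interpolation together amount to using the kernel
$$W_n(y,y')=\sum_{j,l}H_j(y)H_l(y')\,\mathbb K_{h_n}(v_j-v_l).$$
We also allow the unbinned kernel $W_n(y,y')=\mathbb K_{h_n}(y-y')$.

**Assumption 2 (Kernel and grid).** The kernel $\mathbb K$ is either a Lipschitz probability density with compact support, or $\phi$ cut off outside $[-\log n,\log n]$. For some $\alpha\in(0,1/4]$,
$$n^{\alpha-1/2}\le h_n\le n^{-\alpha},\qquad \Delta_n^2\le h_n^3.$$
The bandwidth and grid may depend on the data but do not change between iterations.

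Throughout, $\gamma=\alpha/40$. We have not tried to optimize this exponent.

**Iteration.** The initial memberships $\hat r_{0,i}$ are i.i.d. Bernoulli$(1/2)$, independent of the data. At step $t$, set $\hat\pi_t=n^{-1}\sum_i\hat r_{t,i}$. Let $\hat\theta_t$ be the point of $\mathcal C$ nearest to $\hat m_t=\sum_i\hat r_{t,i}Y_i/\sum_i\hat r_{t,i}$. With $\hat s_{t,i}=1-\hat r_{t,i}$, put
$$\hat p_t(y)=\hat\pi_t\phi(y-\hat\theta_t),\qquad \hat u_t(y)=\frac1n\sum_j\hat s_{t,j}W_n(y,Y_j),\qquad \hat r_{t+1,i}=\frac{\hat p_t(Y_i)}{\hat p_t(Y_i)+\hat u_t(Y_i)}.$$

**Stopping rule.** The working log-likelihood is
$$\tilde{\mathcal L}^{(t+1)}=\frac1n\sum_i\log\Big\{\hat p_{t+1}(Y_i)+\frac{1-\hat\pi_{t+1}}{1-\hat\pi_t}\,\hat u_t(Y_i)\Big\}.$$
The algorithm stops when two successive values differ by less than $\mathtt{tol}$, or after $\mathtt{maxit}$ steps. This is Algorithm 1 of Barua and Basu for the normal location family.

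**Population iteration.** Write $\mathbb E$ for expectation over $Y\sim f$. Removing the sampling error and the smoothing gives
$$s_0\equiv\tfrac12,\qquad q_t=\frac{\pi_t\,\phi(\cdot-\theta_t)}{f},\qquad s_{t+1}=\frac{s_t}{s_t+q_t},\qquad r_t=1-s_t.\tag{2}$$
Here $\pi_t=\mathbb E r_t$, and $\theta_t$ is the point of $\mathcal C$ nearest to $m_t=\mathbb E[Yr_t]/\pi_t$.

### 2.2 Consistency

Call a sequence of iteration counts $t_n$ *admissible* if $t_n\le n^\gamma$ and $t_n\to\infty$ in probability. It may depend on the data. The constants in the theorems depend only on $f$ and $\mathcal C$.

**Theorem 1 (Consistency).** Under Assumptions 1 and 2, there is $c>0$ such that, with probability tending to one,
$$c\le\hat\pi_t\le\tfrac12+n^{-\gamma}\qquad\text{for all }t\le n^\gamma.$$
For every admissible $t_n$,
$$\sqrt{2\log t_n}\;|\hat\theta_{t_n}-\theta^*|\le\log(\pi^*/\hat\pi_{t_n})+o_p(1).$$
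In particular, $\hat\theta_{t_n}\xrightarrow{p}\theta^*$.

No separation is required, and the normal component may be a small minority. When it is the majority, the theorem shows that its weight is estimated inconsistently.

## 3 The exact rate for a dominant component

**Assumption 3 (One-sided outliers).** We have $\pi^*>1/2$, and $f_1$ vanishes on $(-\infty,\theta^*+2]$.

Outliers on the left are covered by reflection. The bound of Theorem 1 is attained at every such density.

**Theorem 2 (Exact rate).** Under Assumptions 1–3, there is $\pi_\infty\in(0,1/2]$ such that, for every admissible $t_n$,
$$\hat\pi_{t_n}\xrightarrow{p}\pi_\infty,\qquad \sqrt{2\log t_n}\,(\hat\theta_{t_n}-\theta^*)\xrightarrow{p}\log\frac{\pi^*}{\pi_\infty}\ \ge\ \log(2\pi^*)>0.$$

**Theorem 3 (Stopping rules).** Under Assumptions 1–3, there are $c,C>0$ such that the following hold with probability tending to one.

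(i) For all $0\le t\le n^\gamma$, we have $\hat\theta_t-\theta^*\ge c/\sqrt{\log(t+2)}$.

(ii) For every $\mathtt{tol}\in[n^{-\gamma/3},1/2]$ and every $\mathtt{maxit}\le\infty$, the algorithm stops within $C/\mathtt{tol}^2$ steps. Its output satisfies
$$\hat\theta-\theta^*\ge \frac{c}{\sqrt{\log(1/\mathtt{tol})}}.$$

Some restriction on the background is needed for a lower bound. If $f_1$ is symmetric about $\theta^*$, the population iteration has $\theta_t=\theta^*$ for all $t$. For a dominant component, however, there is no intermediate rate.

**Theorem 4 (Population dichotomy).** Under Assumption 1 with $\pi^*>1/2$, either $(\pi_t,\theta_t)$ converges geometrically fast, or
$$\limsup_{t\to\infty}\Big\{\sqrt{2\log t}\,|\theta_t-\theta^*|-\log(\pi^*/\pi_t)\Big\}=0.$$
If Assumption 3 also holds, the second case occurs. The number of steps needed to reach $|\theta_t-\theta^*|\le\eta$ is then
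$$\exp\Big\{(1+o(1))\,\frac{\log^2(\pi^*/\pi_\infty)}{2\eta^2}\Big\},\qquad\eta\downarrow0.$$

**Where the constant comes from.** The following is only a heuristic. A normal component with weight $\pi_\infty<\pi^*$ and a small location error $\eta$ lies below $f$, except beyond distance about $\log(\pi^*/\pi_\infty)/\eta$. Up to that distance the background absorbs the error. In $t$ steps, EM responds only to regions of probability at least about $1/t$, which extend to distance $\sqrt{2\log t}$. Equating the two distances gives Theorem 2.

**The model permits root-$n$ estimation.** Under Assumption 3, the quantiles $\xi_1<\xi_2$ of orders $1/8$ and $1/4$ lie below $\theta^*$. Hence
$$\frac{\Phi(\xi_1-\theta^*)}{\Phi(\xi_2-\theta^*)}=\frac12,\qquad \pi^*=\frac1{4\Phi(\xi_2-\theta^*)}.$$
Since $\phi/\Phi$ is strictly decreasing, the first ratio has a strictly negative derivative in $\theta^*$. Substituting sample quantiles therefore gives root-$n$ asymptotically normal estimators of both parameters, by the delta method. The logarithmic rate is caused by the algorithm.

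## 4 Conclusion

For a normal location with a compactly supported Lipschitz background, and runs of at most $n^\gamma$ steps, the location consistency stated by Barua and Basu extends to the weights their algorithm computes. The root-$n$ rate does not extend, and neither does consistency of the weight. Under Assumption 3, the upper and lower bounds agree including the constant.

The results are asymptotic and concern a fixed density. We have not treated an estimated scale, backgrounds of unbounded support, or the $k$-means start that Barua and Basu suggest as a heuristic. Nor have we treated runs longer than $n^\gamma$, over which the effect of smoothing may accumulate. Under Assumptions 1–3, Theorem 3 shows that such runs require a polynomially small tolerance.

## Proofs and supporting results

### Notation and approximate orbits

Translate so that $\theta^*=0$. The following definition lets us treat the sample and population iterations together.

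For $N\in\mathbb N\cup\{\infty\}$, consider a sequence $(\pi_t,m_t)$, $0\le t\le N$, with $e^{-N^2}<\pi_t\le1$. Let $\theta_t$ be the point of $\mathcal C$ nearest to $m_t$, and define $q_t,s_t,r_t$ by (2). We call the sequence an *$N$-orbit* if
$$|\mathbb E r_t-\pi_t|\le N^{-6},\qquad|\mathbb E[Yr_t]-\pi_tm_t|\le N^{-6}\qquad(0\le t\le N).$$
The only $\infty$-orbit is the population iteration. For fixed $t$, the pair $(\pi_t,m_t)$ tends to its population value as $N\to\infty$, uniformly over $N$-orbits. This follows by induction and dominated convergence, and we refer to it as *finite-time continuity*.

We always take $N$ larger than a constant. The positive constants $c,C$ may change from line to line, but do not depend on $t$, $N$ or the orbit. Statements "for large $t$" and terms $o(1)$, as $t\to\infty$, are uniform over all orbits with $N\ge t$. We write $\delta\pi_t=\pi_{t+1}-\pi_t$, and similarly for other sequences.

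Put
$$w=\frac{\pi^*\phi}{f},\quad\lambda_t=\frac{\pi_t}{\pi^*},\quad L_t=-\log\lambda_t,\quad a_t=-L_t-\frac{\theta_t^2}2,\quad \ell_t(y)=e^{a_t+\theta_ty},$$
so that $q_t=w\ell_t$. The function $\log w$ is nonpositive, bounded and Lipschitz, and it vanishes outside a compact interval $S$. Also put
$$\rho_t=s_t+q_t,\qquad d_t=\rho_t-1=q_t-r_t,\qquad x_t=-\log s_t,\qquad\psi(\rho)=\rho-1-\log\rho.$$
The definitions give
$$x_{t+1}-x_t=\log\rho_t=d_t-\psi(\rho_t),\qquad e^{x_{t+1}}=1+q_te^{x_t},\tag{3}$$
$$r_{t+1}-r_t=s_{t+1}d_t,\qquad q_t-r_{t+1}=r_{t+1}d_t,\tag{4}$$
$$|\mathbb E d_t|\le N^{-6},\qquad|\mathbb E[Yd_t]-\pi_t(\theta_t-m_t)|\le N^{-6}.\tag{5}$$
By (4), $r_{t+1}$ lies between $r_t$ and $q_t$. By (3), $x_t$ is $Ct$-Lipschitz, because $v\mapsto\log(1+e^v)$ is $1$-Lipschitz. Finally, set
$$D_t=\mathbb E\psi(\rho_t),\qquad B_t=\mathbb E[s_{t+1}\psi(\rho_t)],\qquad z_t=\sqrt{2\log t},\qquad U_t=|\theta_t|z_t-L_t.$$

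### Consistency proof and supporting lemmas

Assumption 1 is in force from here on.

**Lemma 1.** Every orbit satisfies
$$\mathbb E x_t+\sum_{k<t}D_k\le\log2+N^{-5},\qquad\pi_t\le\tfrac12+2N^{-5}.\tag{6}$$
For $t\ge1$, it also satisfies $D_t\le1/t$ and
$$\sum_{t\le k<N}\Big\{B_k+\tfrac12(\delta\pi_k)^2+\tfrac12\pi_{k+1}(\delta\theta_k)^2\Big\}\le D_t+CN^{-3}\le\frac2t.\tag{7}$$

*Proof.* Summing (3) and using (5) gives the first part of (6). The second follows from $\mathbb E s_t\ge\exp(-\mathbb E x_t)$.

Next, $\rho_{k+1}/\rho_k=s_{k+1}\rho_k^{-1}+r_{k+1}q_{k+1}/q_k$. Concavity of the logarithm and (4) yield
$$\log\frac{\rho_{k+1}}{\rho_k}\ge s_{k+1}\psi(\rho_k)-(r_{k+1}-r_k)+r_{k+1}\log\frac{q_{k+1}}{q_k}.$$
The function $\log(q_{k+1}/q_k)$ is affine with coefficients $O(N^2)$. Taking expectations,
$$\begin{aligned}D_k-D_{k+1}\ge{}&B_k+\Big\{\pi_{k+1}\log\frac{\pi_{k+1}}{\pi_k}-\delta\pi_k\Big\}+\tfrac12\pi_{k+1}(\delta\theta_k)^2\\&+\pi_{k+1}\,\delta\theta_k\,(m_{k+1}-\theta_{k+1})-CN^{-4}.\end{aligned}$$
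The braces are at least $(\delta\pi_k)^2/2$. The product on the second line is nonnegative, since $\theta_{k+1}$ is the projection of $m_{k+1}$ on $\mathcal C$.

Summation gives the first inequality in (7). It also gives $D_t\le D_k+CN^{-3}$ for $k<t$. With (6), this implies $tD_t\le\log2+CN^{-2}\le1$. ∎

The likelihood cannot prevent $\pi_t$ from tending to zero, since $\pi=0$ gives a perfect fit. We therefore introduce a second monotone quantity. Define
$$\Lambda(r)=\int_0^r\frac{\log(1/z)}{1-z}\,dz,\qquad V_t=\mathbb E\big[\Lambda(r_t)+x_t\log w\big].$$
In terms of the dilogarithm, $\Lambda(r)=\mathrm{Li}_2(1)-\mathrm{Li}_2(1-r)$. The integrand lies between $1$ and $z^{-1/2}$, so $r\le\Lambda(r)\le2\sqrt r$.

**Lemma 2 (Lyapunov function).** For $t<N$, we have $V_{t+1}\ge V_t-CN^{-4}$.

*Proof.* Fix $s\in(0,1)$. For $\rho>s$, let
$$F(\rho)=\Lambda(1-s/\rho)-\Lambda(1-s)+(\rho-1)\log(\rho-s).$$
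Then $F(1)=0$. With $z=1-s/\rho$,
$$F'(\rho)=\log\rho+\frac{\rho-1}{\rho}\Big(\log z+\frac1z\Big).$$
Since $\log z+1/z\ge1$, the derivative has the sign of $\rho-1$. Thus $F\ge0$, which means
$$\Lambda(r_{t+1})-\Lambda(r_t)\ge-d_t\log q_t.$$
Also $(x_{t+1}-x_t)\log w\ge d_t\log w$, by (3) and $\log w\le0$. Adding the two inequalities and using (5) with $|a_t|\le CN^2$,
$$V_{t+1}-V_t\ge-\mathbb E[d_t(a_t+\theta_tY)]\ge\pi_t\theta_t(m_t-\theta_t)-CN^{-4}.$$
Finally, $\theta_t(m_t-\theta_t)\ge0$ because $0\in\mathcal C$. ∎

**Lemma 3.** Every orbit satisfies $\pi_t\ge c$ for all $t\le N$.

*Proof.* We have $r_{t+1}\ge q_t/(1+q_t)$, and $c\pi_t\le q_t\le C$ on $[-1,1]$. Hence
$$\pi_{t+1}\ge c\pi_t-N^{-6}.\tag{8}$$
This proves the claim up to any fixed time.

The function $x_t$ is nonnegative and $Ct$-Lipschitz, and $\mathbb E x_t\le1$. Since $f$ is bounded below near $S$, it follows that $\sup_Sx_t\le C\sqrt t$ for $t\ge1$.

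Choose $\xi\in(0,1/2)$ so small that
$$\Lambda(1-e^{-x})\ge2x\|\log w\|_\infty\qquad(0\le x\le3\xi).$$
This is possible because $\Lambda(r)/r\to\infty$ as $r\to0$. Choose $\epsilon>0$ so that $\pi_k\le2\epsilon$ implies $q_k\le\xi$ on $S$.

Suppose that $\pi_\tau\le\epsilon$, and put $j=\lceil\tau^{2/3}\rceil$. If $\tau$ is at least a fixed $T$, then (7) and the Cauchy–Schwarz inequality give $\pi_k\le2\epsilon$ for $\tau-j\le k\le\tau$. After enlarging $T$, (3) gives
$$e^{x_\tau}\le(1-\xi)^{-1}+\xi^je^{C\sqrt\tau}\le1+3\xi\qquad\text{on }S.$$
Therefore $V_\tau\ge\frac12\mathbb E\Lambda(r_\tau)\ge\frac12\mathbb E r_\tau$.

Apply this to the first $\tau\ge T$ with $\pi_\tau\le\epsilon$; if there is none, we are done. By (8), $\pi_\tau\ge c$. For $t\ge\tau$, Lemma 2 gives
$$2\sqrt{\mathbb E r_t}\ge V_t\ge c/2-CN^{-3}.\qquad∎$$

In particular, $a_t$ and $L_t$ are bounded. Since $q_t\le\rho_t\le1+q_t$, we obtain
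$$|\log\rho_t|\le C(1+|y|),\qquad q_t+\psi(\rho_t)\le Ce^{C|y|},\qquad x_t\le C(t+1)(1+|y|).\tag{9}$$
From (7) we also obtain
$$\sum_{t\le k<N}(|\delta a_k|+|\delta\theta_k|)^2\le C(D_t+N^{-3})\le C/t,\tag{10}$$
$$\sum_{t\le k<N}\mathbb E\big[(1+|Y|)\,s_{k+1}\psi(\rho_k)\big]\le Ct^{-1/2}.\tag{11}$$
For (11), split the $k$th term at $|y|=\sqrt k$. By (9), it is at most $2\sqrt kB_k+Ce^{-k/4}$. Now apply (7) on dyadic blocks.

**Lemma 4.** We have $U_t\le o(1)$. In particular, $|\theta_t|\le C/z_t$ and $m_t=\theta_t$ for large $t$.

*Proof.* Suppose that $\theta_t\ge0$; otherwise use the left tail. Fix $\eta\in(0,1/2)$ and put $y_t=(1-\eta)z_t$. For large $t$, we have $w=1$ on $[y_t,\infty)$ and $\Pr(Y\ge y_t)\ge t^{-1+\eta}$.

If $\ell_t(y_t)\ge e^\eta$, then $\rho_t\ge e^\eta$ on this half-line. For large $t$ this gives $D_t\ge\psi(e^\eta)t^{-1+\eta}>1/t$, contrary to Lemma 1. Hence
$$(1-\eta)\theta_tz_t\le L_t+\eta+\theta_t^2/2.$$
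It follows first that $\theta_t\le C/z_t$, and then that $U_t\le C\eta+o(1)$. ∎

**Lemma 5 (The sample iteration is an orbit).** Suppose that Assumption 2 also holds, and let $N=\lfloor n^\gamma\rfloor$. With probability tending to one, $(\hat\pi_t,\hat m_t)_{t\le N}$ is an $N$-orbit, and its functions $\rho_t$ satisfy
$$\Big|\frac1n\sum_i\log\frac{\hat p_t+\hat u_t}{f}(Y_i)-\mathbb E\log\rho_t\Big|\le N^{-6}\qquad(t\le N).\tag{12}$$

*Proof.* Constants in this proof may depend on the kernel and on $\alpha$. Put $M=4\sqrt{\log N}$. By the Dvoretzky–Kiefer–Wolfowitz and Markov inequalities, the following hold with probability tending to one.

* The functions $n^{-1}\sum_i\mathbf 1\{Y_i\le y\}$ and $n^{-1}\sum_i\hat s_{0,i}\mathbf 1\{Y_i\le y\}$ are uniformly within $n^{-1/2}\log n$ of their means.
* The sample mean of $(1+Y^2)\mathbf 1\{|Y|>M-1\}$ is at most $N^{-7}$. Its expectation is $N^{-8+o(1)}$.

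We argue deterministically on this event.

*Kernel estimates.* We have $0\le W_n\le Cn$, and $W_n(y,y')=0$ for $|y-y'|>N^{-19}$. With $\hat f=n^{-1}\sum_jW_n(\cdot,Y_j)$, we claim that
$$\|\hat f-f\|_\infty+\|\hat u_0-f/2\|_\infty\le N^{-19}.\tag{13}$$
Without binning, integration by parts bounds both errors by $C(h_n+h_n^{-1}n^{-1/2}\log n)$. Binning changes each kernel term by at most $C\Delta_n/h_n^2$, and at a given $y$ it affects a fraction at most $Ch_n\log n$ of the terms. Cutting off the normal kernel adds an error smaller than every power of $n$. The total is $O(n^{-\alpha/2}\log n)$, which proves (13).

*Propagation.* Define $q_t,s_t,r_t$ by (2) from the sample parameters. We show by induction that
$$|\log\hat u_t(y)-\log(fs_t)(y)|\le C(t+1)N^{-11}\qquad\text{for }|y|\le M-tN^{-19}.\tag{14}$$
The case $t=0$ follows from (13), because $f\ge cN^{-8}$ on $[-M,M]$.

Assume (14) at time $t$. The map $v\mapsto\log\{e^v/(e^v+p)\}$ is $1$-Lipschitz. So the same bound holds for $|\log\hat s_{t+1,i}-\log s_{t+1}(Y_i)|$ when $Y_i$ is in the stated range. The ratio $\hat u_{t+1}(y)/\hat f(y)$ is a weighted average of the $\hat s_{t+1,i}$ with $|Y_i-y|\le N^{-19}$, and $\log s_{t+1}$ is $CN$-Lipschitz. By (13), the error therefore grows by at most $CN^{-11}$. This proves (14).

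*Moments.* Replacing $\hat r_{t,i}$ by $r_t(Y_i)$ for $|Y_i|\le M-1$ changes $\hat\pi_t$ and $\hat\pi_t\hat m_t$ by $O(MN^{-10})$. Since $r_t$ is $CN$-Lipschitz, integration by parts replaces the empirical law by the true law on that interval at a cost $O(M^2N^{-18})$. The tails contribute $O(N^{-7})$. Thus both moment conditions of an orbit hold.

The observations in $[-1,1]$ give $\hat\pi_{t+1}\ge c\hat\pi_t/n$, so $\hat\pi_t>e^{-N^2}$. The sequence is therefore an $N$-orbit.

The same three steps prove (12). Here $\log\rho_t$ is $CN$-Lipschitz and satisfies (9). In the tails, Lemma 3 gives $|\log\{(\hat p_t+\hat u_t)/f\}|\le C(\log n+y^2)$. ∎

### Proof of Theorem 1 (Consistency)

On the event of Lemma 5, apply (6) and Lemmas 3 and 4. These bounds are uniform over orbits and times, so they apply at a data-dependent $t_n$. ∎

### Exact rate proof and supporting lemmas

From now on $\pi^*>1/2$. Fix $\bar\lambda\in(1/(2\pi^*),1)$. Then $\bar\lambda>1/2$, and $\lambda_t\le\bar\lambda$ by (6).

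Suppose that $\theta_k\ge0$ for all $k<t$. Then, for any fixed $\sigma\in(\bar\lambda,1)$ and $M>0$,
$$r_t\le\bar\lambda\ \text{ on }(-\infty,0],\qquad r_t\le\sigma\ \text{ on }(-\infty,M]\ \text{ if }t\text{ is large}.\tag{15}$$
The first bound follows from (4), since $q_k\le\bar\lambda$ on $(-\infty,0]$. For the second, note that $q_k\le\bar\lambda e^{M\theta_k}$ on $(-\infty,M]$. This is bounded for all $k$, and by Lemma 4 it is at most $(\bar\lambda+\sigma)/2$ for large $k$. Now iterate the second identity in (3).

**Lemma 6 (No intermediate rate).** If the population orbit has $\limsup U_t<0$, then
$$|\delta a_t|+|\delta\theta_t|+|\theta_t|\le Ce^{-ct},\qquad\sup_{|y|\le ct}x_t(y)\le C.$$

*Proof.* The proof of Lemma 1 gives $B_t\le D_t-D_{t+1}$. Suppose that $x_{t+1}\le C$ on $[-M_t,M_t]$ for large $t$, where $M_t\to\infty$. By (9), $D_t\le CB_t+Ce^{-M_t^2/2+CM_t}$. Hence
$$D_{t+1}\le(1-c)D_t+Ce^{-M_t^2/2+CM_t}.\tag{16}$$
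Also, since $\theta_t\to0$, (10) and the Cauchy–Schwarz inequality on dyadic blocks give
$$|\theta_t|\le C\sum_{j\ge0}\big(2^jt\,D_{2^jt}\big)^{1/2}.\tag{17}$$

By hypothesis, $U_k\le-\eta$ for some $\eta>0$ and all large $k$. As $L_k$ is bounded, there is $\kappa\in(0,1/2)$ such that $q_k\le e^{-\eta/2}$ for $|y|\le(1+2\kappa)z_k$.

Take $M_t=(1+\kappa)z_t$. The last bound holds on $[-M_t,M_t]$ for all $k\ge k_0=\lceil t^\beta\rceil$, where $\beta=(1+\kappa)^2/(1+2\kappa)^2<1$. On that interval $x_{k_0}=o(t)$ by (9), so (3) gives $x_{t+1}\le C$. Then (16) and (17) give $D_t=O(t^{-1-\kappa})$ and $\theta_t=O(t^{-\kappa/2})$.

Now suppose that $\theta_t=O(t^{-\nu})$ for some positive $\nu\ne1$. Then $\sum_{k=t-j}^{t-1}|\theta_k|\le Cjt^{-\min(\nu,1)}$ for $j\le t$. Iterating (3),
$$e^{x_t(y)}\le2\sum_{j=0}^t\bar\lambda^{\,j}\exp\Big(|y|\sum_{k=t-j}^{t-1}|\theta_k|\Big).$$
So we may take $M_t=ct^{\min(\nu,1)}$.

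With $\nu=\kappa/2$, (16) and (17) show that $D_t$ and $\theta_t$ decay faster than every power of $t$. We may then take $\nu=2$ and $M_t=ct$. Now (16) gives $D_t\le Ce^{-ct}$, and (10) and (17) finish the proof. ∎

The next two lemmas exclude this geometric regime. Put $g_t=r_t/w$. Along the population orbit,
$$\lambda_t=\int g_t\phi,\qquad\lambda_tm_t=\int yg_t\phi.$$

**Lemma 7 (Single crossing).** Under Assumption 3, the population orbit has the following property for every $t$:
$$g_t\text{ is nondecreasing on }(-\infty,2],\qquad g_t\ge g_t(0)\text{ on }[2,\infty).\tag{18}$$
Moreover, $\theta_t\ge e^{-C(t+1)}$.

*Proof.* We have $w=1$ on $(-\infty,2]$, so (18) holds for $g_0=1/(2w)$. Assume it at time $t$. Then $\lambda_tm_t=\int y\{g_t-g_t(0)\}\phi\ge0$. Hence $\theta_t\ge0$ and $\ell_t$ is nondecreasing. From (2),
$$\frac1{g_{t+1}}=w+\frac{1-wg_t}{\ell_t}.$$
This shows that $g_{t+1}$ is nondecreasing on $(-\infty,2]$. For $y\ge2$, it gives
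$$\frac1{g_{t+1}(y)}\le w(y)+\frac{1-w(y)g_t(0)}{\ell_t(2)}.$$
The right side is affine in $w(y)\in[0,1]$. At $w(y)=1$ it is at most $1/g_{t+1}(0)$. It remains to check the other endpoint, that is,
$$\ell_t(2)\ge g_{t+1}(0).\tag{19}$$

*Case $\theta_t\le1.48$.* Here $m_t=\theta_t$, and
$$\ell_t(2)=\lambda_te^{\theta_t(2-\theta_t/2)}\ge\lambda_t(1+1.26\,\theta_t)=g_t(0)+\int(1+1.26y)\{g_t-g_t(0)\}\phi.$$
The integral over $y>0$ is nonnegative. On $y<0$, the function $g_t$ is nondecreasing, and $1+1.26y$ changes sign at $y_1=-1/1.26$. The integral over $y<0$ is therefore at least
$$\{g_t(y_1)-g_t(0)\}\{\tfrac12-1.26\,\phi(0)\}\ge0,$$
both factors being nonpositive. Thus $\ell_t(2)\ge g_t(0)$. By (4), $g_{t+1}(0)\le\max\{g_t(0),\ell_t(0)\}$, and (19) follows.

*Case $\theta_t>1.48$.* We have $x_t\ge x_t(0)$ on $[0,2]$. This interval has probability $\pi^*\{\Phi(2)-\frac12\}>0.238$. By (6),
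$$x_t(0)\le\frac{\log2}{0.238}<2.92<2\theta_t.$$
Therefore $g_{t+1}(0)\le\ell_t(0)e^{x_t(0)}\le\ell_t(2)$. This completes the induction.

For the last claim, put $\Omega_t=e^{x_t(1)}-e^{x_t(0)}$. Since $m_0=\mathbb EY>0$, we have $\theta_0>0$ and $\Omega_1>0$. By (3) and Lemma 3, $\Omega_{t+1}\ge\ell_t(0)\Omega_t\ge c\,\Omega_t$. With (9), this gives $r_t(1)-r_t(0)\ge e^{-Ct}$ for $t\ge1$. Finally, (18) gives $\lambda_tm_t\ge\{r_t(1)-r_t(0)\}\int_1^2\phi$. ∎

**Lemma 8.** Under Assumption 3, the population orbit has $\limsup U_t=0$.

*Proof.* Suppose not. By Lemma 4, the conclusions of Lemma 6 then hold, and $\lambda_t$ has a limit $\lambda_\infty\le\bar\lambda$. We shall deduce that $\theta_t\le Ce^{-ct^2}$, contrary to Lemma 7. Take $t$ large, so that $m_k=\theta_k$ for all $k\ge t$.

*The residual is controlled by $\theta_t$.* For $b\le0$, let
$$G_t(b)=\int(y-b)\{g_t(y)-g_t(b)\}\phi(y)\,dy.$$
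By (18), the integrand is nonnegative. For $b$ in a fixed bounded set, integration over $1\le|y-b|\le2$ gives $g_t(b+1)-g_t(b-1)\le CG_t(b)$. Treating $|y-b|\le1$ and $|y-b|>1$ separately, we get
$$\int(1+|y|)\,|g_t-g_t(b)|\,\phi\le CG_t(b),\qquad\text{and hence}\qquad\theta_t\le CG_t(b).\tag{20}$$
Since $G_t(0)=\lambda_t\theta_t$, (20) also gives $|\lambda_t-g_t(0)|\le C\theta_t$. Moreover, $\int(1+|y|)|\ell_t-\lambda_t|\phi\le C\theta_t$. Together these bounds yield
$$\mathbb E[(1+|Y|)|d_t|]=\pi^*\int(1+|y|)\,|\ell_t-g_t|\,\phi\le C\theta_t.$$

*The divergence is much smaller.* By (4), $d_{k+1}=r_{k+1}d_k+\delta q_k$. Let $|y|\le ct$, with $c$ small, and let $t/2\le k\le t$. Lemma 6 shows that $r_k$ is bounded away from one, that $q_k\le C$, and that $|\delta q_k|$ is exponentially small in $t$. Hence $|d_t|$ is exponentially small on this interval. Using $\psi(1+d)\le d^2$ for $|d|\le1/2$, and (9) outside the interval, we obtain
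$$\mathbb E[(1+|Y|)\psi(\rho_t)]\le Ce^{-ct}\theta_t+Ce^{-ct^2}.\tag{21}$$

*A nearly conserved moment.* For $\lambda\in[0,\bar\lambda]$, put $X_\lambda=-\log(1-\lambda w)$. Since $r_k=q_k-d_k\to\lambda_\infty w$, we have $x_k\to X_{\lambda_\infty}$ pointwise. Lemma 6 and (9) give $x_k\le C(1+y^2)$. By (3), (5) and dominated convergence, for every $b$,
$$\mathbb E[(Y-b)(x_t-X_{\lambda_\infty})]=\sum_{k\ge t}\mathbb E[(Y-b)\psi(\rho_k)].\tag{22}$$

We now choose $b$ so that the left side is at least $c\theta_t$. Write $X_\lambda-X_{\lambda_\infty}=(\lambda-\lambda_\infty)\,w\,\omega_\lambda$, where
$$\omega_\lambda=\int_0^1\frac{dv}{1-\{v\lambda+(1-v)\lambda_\infty\}w}\in\Big[1,\frac1{1-\bar\lambda}\Big].$$
Since $w\le1$, with equality on $y\le0$, we have $\omega_\lambda(y)\le\omega_\lambda(-y)$ for $y>0$. So the continuous function
$$\mu(\lambda)=\frac{\int y\,\omega_\lambda\phi}{\int\omega_\lambda\phi}$$
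takes values in a fixed interval $[-C_0,0]$. By (15), $b\mapsto\mu(r_t(b))$ is a continuous map of this interval into itself. Let $b$ be a fixed point, and put $\lambda=r_t(b)=g_t(b)$. Then
$$\mathbb E[(Y-b)(X_\lambda-X_{\lambda_\infty})]=0.$$
The function $x_t-X_\lambda$ has the sign of $g_t-g_t(b)$, and its modulus is at least $w|g_t-g_t(b)|$. The left side of (22) is therefore at least $\pi^*G_t(b)$.

Combining (20), (21) and (22),
$$\theta_t\le C\sum_{k\ge t}\big(e^{-ck}\theta_k+e^{-ck^2}\big).$$
For large $t$, the supremum $\bar\theta_t=\sup_{k\ge t}\theta_k$ thus satisfies $\bar\theta_t\le\frac12\bar\theta_t+Ce^{-ct^2}$. This is the required contradiction. ∎

Lemma 8 gives the lower bound along a subsequence. To extend it to all times, we show that the location can hardly decrease while it is below the critical curve.

For $\sigma\in(\bar\lambda,1)$, put $\chi(r)=-\log\{1-\min(r,\sigma)\}$. This function is bounded and Lipschitz on $[0,\infty)$. Since $\min(|d|,1)^2\le C\psi(1+d)$, Lemma 1 and the Cauchy–Schwarz inequality give
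$$\mathbb E\big[(1+|Y|)\,|\chi(r_t)-\chi(q_t)|\big]\le Ct^{-1/2}.\tag{23}$$

**Lemma 9 (Barrier).** For each $\eta>0$, there are $T,C,\kappa>0$ with the following property. Let $T\le t<t'\le N$. Suppose that an orbit has $\theta_k\ge0$ for all $k<t'$, and $U_k\le-\eta$ for $t\le k<t'$. Then
$$\theta_{t'}\ge\theta_t-Ct^{-\kappa},\qquad|L_{t'}-L_t|\le C/z_t.$$

*Proof.* Take $\sigma\in(\bar\lambda,1)$ with $\sigma\ge e^{-\eta/2}$, and put $\zeta_k=\chi(r_{k+1})-\chi(r_k)-d_k$. We claim that
$$\zeta_k\ge-\frac{s_{k+1}\psi(\rho_k)}{1-\sigma}-q_k\mathbf 1\{q_k>\sigma\}.\tag{24}$$
If $r_{k+1}\le\sigma$, then $\zeta_k\ge x_{k+1}-x_k-d_k=-\psi(\rho_k)$, and (24) holds. If $r_{k+1}>\sigma$, then $\zeta_k\ge-d_k$. In this case $d_k>0$ implies $q_k\ge r_{k+1}>\sigma$ and $d_k\le q_k$. So (24) holds again.

For $t\le k<t'$, the inequality $q_k(y)>\sigma$ forces
$$\theta_ky>L_k-\eta/2\ge\theta_kz_k+\eta/2.$$
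As $0\le\theta_k\le C/z_k$, it follows that $y>(1+\kappa)z_k$ for some fixed $\kappa\in(0,1/2)$. By (9),
$$\mathbb E[(1+|Y|)\,q_k\mathbf 1\{q_k>\sigma\}]\le Ck^{-1-\kappa}.\tag{25}$$

Fix $M$, to be chosen below, and let $|b|\le M$. On $y\le b$, (15) gives $\zeta_k=-\psi(\rho_k)$, so $(y-b)\zeta_k\ge0$. On $y>b$ we use (24). By (5) and Lemma 4, $\mathbb E[(Y-b)d_k]=O(N^{-6})$. Summing over $k$ and applying (11), (25) and (23), we find
$$\mathbb E\big[(Y-b)\{\chi(q_{t'})-\chi(q_t)\}\big]\ge-Ct^{-\kappa}\qquad(|b|\le M).\tag{26}$$

Put $A=a_{t'}-a_t$ and $\Theta=\theta_{t'}-\theta_t$. Averaging the derivative of $v\mapsto\chi(e^v)$ between $\log q_t$ and $\log q_{t'}$ gives
$$\chi(q_{t'})-\chi(q_t)=\omega(y)(A+\Theta y),\qquad0\le\omega\le(1-\sigma)^{-1}.$$
For large $t$, both $q_t$ and $q_{t'}$ lie in $[c,\sigma)$ on $[-1,1]$, so $\omega\ge c$ there. Let
$$\bar y=\frac{\mathbb E[Y\omega]}{\mathbb E\omega},\qquad J=\mathbb E[(Y-\bar y)^2\omega].$$
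Then $\mathbb E\omega$ and $J$ lie in $[c,C]$, and $|\bar y|$ is bounded by a constant that does not depend on $M$. Choose $M$ to exceed this constant by one.

Applying (26) with $b=\bar y\pm1$ gives
$$J\Theta\ge\mathbb E\omega\cdot|A+\bar y\Theta|-Ct^{-\kappa}.$$
Thus $\Theta\ge-Ct^{-\kappa}$ and $|A|\le C|\Theta|+Ct^{-\kappa}$. Lemma 4 and the identity $L_t=-a_t-\theta_t^2/2$ complete the proof. ∎

**Proposition 1.** Under Assumptions 1 and 3, there is $\pi_\infty\in(0,1/2]$ such that every orbit with $N$ sufficiently large satisfies
$$\theta_t\ge \frac{c}{\sqrt{\log(t+2)}}\quad(0\le t\le N),\qquad U_t=o(1),\qquad\pi_t=\pi_\infty+o(1).$$

*Proof.* *Location.* Fix $0<\eta<\frac14\log(1/\bar\lambda)$. By Lemma 8, there are arbitrarily large $t_0$ at which the population orbit has $U_{t_0}>-\eta$. Fix such a $t_0$. By Lemma 7 and finite-time continuity, every orbit with large $N$ has $U_{t_0}>-\eta$ and $\theta_k\ge c(t_0)>0$ for $k\le t_0$.

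We prove by induction that
$$\theta_{t'}z_{t'}\ge L_{t'}-2\eta\qquad(t_0\le t'\le N).\tag{27}$$
The right side is at least $2\eta$, so (27) includes positivity of $\theta_{t'}$.

Suppose that (27) holds before $t'$. Let $t-1$ be the last index in $[t_0,t')$ with $U_{t-1}>-\eta$. By (10), one step changes $\theta$ and $L$ by $O(t^{-1/2})$. Hence $\theta_tz_t\ge L_t-\eta-o(1)$, which suffices if $t=t'$. If $t<t'$, Lemma 9 gives
$$\theta_{t'}z_t\ge(\theta_t-Ct^{-\kappa})z_t\ge L_{t'}-\eta-o(1).$$
For $t_0$ large, the $o(1)$ terms are below $\eta$. Since $z_{t'}\ge z_t$, (27) follows.

Taking one value of $\eta$ proves the first assertion. Letting $\eta\downarrow0$ and using Lemma 4 proves the second.

*Weight.* Since $\theta_k>0$, we have $\theta_k\le m_k$. So (3) and (5) give
$$\mathbb E[Yx_t]+\sum_{k<t}\mathbb E[Y\psi(\rho_k)]\le C.$$
By (15) and (11), the contributions from $y\le0$ are bounded. Consequently
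$$\mathbb E[Y_+x_t]+\sum_{k<t}\mathbb E[Y_+\psi(\rho_k)]\le C.\tag{28}$$

Fix $\sigma\in(\bar\lambda,1)$ and $M>0$, and let $t<t'$ be large. Split each $D_k$ at $y=M$. Use (15) and (7) below $M$, and (28) above it. This gives
$$|\mathbb E x_{t'}-\mathbb E x_t|\le N^{-5}+\sum_{t\le k<t'}D_k\le C/t+C/M.$$
Likewise $0\le\mathbb E x_t-\mathbb E\chi(r_t)\le C/M$. The constants here do not depend on $M$. By (23) and $\theta_t=o(1)$,
$$\mathbb E\chi(r_t)=\mathbb E[-\log(1-\lambda_tw)]+o(1).$$
The last expectation has derivative at least $\mathbb Ew=\pi^*$ in $\lambda_t$. Hence $|\pi_{t'}-\pi_t|\le C/M+o(1)$.

As $M$ is arbitrary, $\sup_{t'\ge t}|\pi_{t'}-\pi_t|=o(1)$. The population weights therefore converge to some $\pi_\infty$, which lies in $(0,1/2]$ by Lemmas 1 and 3. Finite-time continuity gives $\pi_t=\pi_\infty+o(1)$ for all orbits. ∎

### Proof of Theorem 2 (Exact rate)

Proposition 1 gives $\pi_t=\pi_\infty+o(1)$ and $\theta_tz_t=\log(\pi^*/\pi_\infty)+o(1)$, uniformly over orbits. Apply this at $t=t_n$ on the event of Lemma 5. ∎

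### Proof of Theorem 3 (Stopping rules)

Part (i) follows from Lemma 5 and Proposition 1.

For (ii), work also on the event $n^{-1}\sum_i|Y_i|\le\mathbb E|Y|+1$, and let $1\le t<N$. By (6) and (10),
$$\Big|\log\frac{\hat p_{t+1}(y)}{\hat p_t(y)}\Big|+\Big|\log\frac{1-\hat\pi_{t+1}}{1-\hat\pi_t}\Big|\le C(1+|y|)\,t^{-1/2}.$$
So $\tilde{\mathcal L}^{(t+1)}$ is within $Ct^{-1/2}$ of $n^{-1}\sum_i\log(\hat p_t+\hat u_t)(Y_i)$. Also $|\mathbb E\log\rho_t|\le D_t+N^{-6}$. Together with (12), this gives
$$\Big|\tilde{\mathcal L}^{(t+1)}-\frac1n\sum_i\log f(Y_i)\Big|\le Ct^{-1/2}.$$
The algorithm therefore stops within $C/\mathtt{tol}^2\le Cn^{2\gamma/3}<N$ steps. Now apply (i) at the stopping time. ∎

### Proof of Theorem 4 (Population dichotomy)

The dichotomy follows from Lemmas 4 and 6. Under Assumption 3, Proposition 1 with $N=\infty$ shows that $\theta_t>0$ for every $t$, and that $\theta_t\sqrt{2\log t}\to\log(\pi^*/\pi_\infty)$. Inverting this relation gives the number of steps. ∎
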